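# How Many Disadvantaged Students Can a Fixed Reserve Admit? Tight Bounds for Joint Seat Allocation and Its Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Faenza, Gupta and Zhang recommend joint seat allocation (JSA) for New York City's specialized high schools. They prove that it dominates minority reserve (MR) for disadvantaged students in highly competitive markets. We ask how far JSA can be improved when the reservation quotas are fixed. The benchmark is the largest number of disadvantaged students admitted by a *compliant* matching, one that wastes no seat and respects the priorities of every general and reserved seat.

JSA meets this benchmark when there is one school. With several schools, we show that its worst-case guarantee is exactly $2/3$. Our main result determines the limit for all deterministic, strategy-proof, compliant mechanisms. When each school reserves either $r$ seats or none, the best guarantee is exactly $3/4$ for even $r$ and $3/4-1/(8r+4)$ for odd $r$. A new deferred acceptance mechanism attains it, and so beats JSA in the worst case for every $r\ge2$.

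Call a market *saturated* if JSA meets every school's reservation quota. In saturated markets, three runs of deferred acceptance guarantee $4/5$, at the cost of strategy-proofness. No larger constant is possible in polynomial time unless vertex cover can be approximated within a constant below $2$. In markets that are both saturated and highly competitive, the guarantee of JSA itself is exactly $4/5$.

## 1 Introduction

Many school systems set seats aside for disadvantaged students. The number of such seats is often settled by a political or legal process, but it does not determine who is admitted. A disadvantaged student with a high score qualifies for both a general and a reserved seat, and the seat she takes decides which one is left for others.

Faenza, Gupta and Zhang [4] study this issue for New York City's Discovery Program. They show that the program violates priorities among disadvantaged students, and they compare two replacements. Under *minority reserve* (MR), a school fills its reserved seats first. Under *joint seat allocation* (JSA), it fills them last. A market is *highly competitive* if MR gives no general seat to a disadvantaged student. Their main theorem says that, in such markets, every disadvantaged student weakly prefers JSA to MR. They also give an example, without this condition, in which JSA hurts one disadvantaged student and helps another.

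These results compare two ways of using a given reserve. They do not say how much JSA can lose against the best way, or whether another mechanism can lose less. We answer both questions for the number of disadvantaged students admitted.

### 1.1 Main results

We keep the model of [4], including the hypothesis that students care about their school and not their type of seat. A matching is *compliant* if no student can claim a seat at a school she prefers, either because the seat is empty or because she has higher priority for it than its holder. A mechanism has *guarantee* $\rho$ if it always admits at least $\rho$ times as many disadvantaged students as the best compliant matching. All mechanisms considered are deterministic and return compliant matchings. Table 1 collects the results.

| | All markets | Saturated markets | Reference |
|---|---|---|---|
| MR | $1/2$ | $1/2$ | Thm 4.2 |
| JSA | $2/3$ | $2/3$ | Thm 4.2 |
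| Best strategy-proof mechanism | $\beta(r)$ | $\beta(r)$ | Thms 4.4, 4.5 |
| Best polynomial-time mechanism | between $\beta(r)$ and $4/5$ † | $4/5$ † | Thms 4.4, 4.7, 4.8 |

*Table 1. Worst-case guarantees when every school reserves $r\ge1$ seats or none. Here $\beta(r)=3/4$ for even $r$ and $\beta(r)=3/4-1/(8r+4)$ for odd $r$. The upper limits marked † assume that vertex cover has no polynomial-time approximation within a constant below 2.*

#### 1.1.1 Joint seat allocation

**Question 1.** *How many admissions can JSA lose?*

It can lose one third of them, and never more. The full loss occurs for every reserve size, with three schools and a common priority order. In those markets the better mechanism is MR, which admits 50% more disadvantaged students than JSA.

#### 1.1.2 Strategy-proof mechanisms

**Question 2.** *Can a mechanism with the incentive properties of JSA do better?*

It cannot for $r=1$, and it can for every $r\ge2$. We introduce the *median mechanism*, which has guarantee $\beta(r)$. It retains the five properties that [4] lists for JSA, and it also dominates MR in highly competitive markets. We then construct markets with at most four schools on which no strategy-proof mechanism exceeds $\beta(r)$. This lower bound assumes nothing about running time or about the form of the mechanism.

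#### 1.1.3 Polynomial-time mechanisms

**Question 3.** *What can be gained by giving up strategy-proofness?*

In saturated markets, the best of three runs of deferred acceptance has guarantee $4/5$. A polynomial-time guarantee of $4/5+\varepsilon$ would give a $(2-5\varepsilon)$-approximation for vertex cover, even if it held only under a common priority order.

#### 1.1.4 Policy implications

The experiments reported in [4] indicate that the New York market is highly competitive and saturated. Under these two conditions JSA has guarantee exactly $4/5$ (Theorem 4.9), which supports the recommendation made there. Without high competitiveness, filling all reserved seats last is not the safest strategy-proof way to use a reserve of two or more seats.

### 1.2 Related literature

Minority reserve is due to Hafalir, Yenmez and Yildirim [5]. Kominers and Sönmez [11] developed the theory of *precedence orders*, the orders in which seats are filled. For a single institution, MR and JSA are known to be the two extreme ways of implementing a reserve; see [17]. Compliance adapts to several schools the axioms of Pathak, Sönmez, Ünver and Yenmez [16].

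Dur, Kominers, Pathak and Sönmez [2] show that postponing reserved seats at a school weakly increases the number of beneficiaries at that school. They also discuss splitting the reserved seats into two halves around the general seats, an order that we use as a building block. Dur, Pathak and Sönmez [3] give conditions under which precedence orders can be ranked by the number of disadvantaged students admitted. Noda and Yago [14] study how rejection chains can reverse such comparisons at one college. To our knowledge, this literature gives no worst-case bound against the best choice of precedence orders.

The closest quantitative results concern maximum-size stable matchings with ties on one side. There, Hamada, Miyazaki and Yanagisawa [7] prove that $2/3$ is the best guarantee compatible with strategy-proofness for the side with ties. Like them, we derive our impossibility from list truncations. Lam and Plaxton [12] obtain $4/5$ for ties of length two. Hardness is proved by reductions from vertex cover [6, 18], and our reduction borrows from these the way edges are placed in preference lists.

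Those results count all matched agents, so their guarantees do not carry over to our objective. Adding low-priority advantaged students makes all compliant matchings equally large, without changing which disadvantaged students can be admitted.

Finally, Lemma 4.1 is a quantitative form of the rural hospitals theorem [1, 9], and its proof follows the usual counting argument.

### 1.3 Outline

Section 2 sets up the model and Section 3 defines the mechanisms. Section 4 states the guarantees and the lower bounds. Section 5 lists what remains open. Further examples are in Appendix A, and all proofs are in Appendix B.

## 2 Model and Notations

### 2.1 Matchings and mechanisms

A market has a finite set of schools and a finite set of students. Each student belongs to one of two *groups*, advantaged or disadvantaged. For a set $X$ of students, $m(X)$ is the number of disadvantaged students in $X$.

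Student $s$ has a strict preference list $>_s$ over the schools she finds acceptable. School $c$ has a strict priority order $>_c$ over all students, $g_c$ general seats and $r_c$ reserved seats. Its quota is $q_c=g_c+r_c$. A general seat ranks students by $>_c$. A reserved seat ranks disadvantaged students above advantaged ones and follows $>_c$ within each group. The word *outranks* always refers to $>_c$.

A matching $\mu$ assigns each student to at most one acceptable school, within the quotas. Let $N(\mu)=\sum_c m(\mu(c))$. Student $s$ *desires* $c$ if $c>_s\mu(s)$.

**Definition 2.1.** A matching $\mu$ is *compliant* if the students of each school $c$ can be placed in its seats so that, whenever a student $s$ desires $c$, every seat of $c$ is held by a student whom that seat ranks above $s$.

Thus, if $s$ desires $c$ in a compliant matching $\mu$:

- **(C1)** $c$ is full, and at least $g_c$ students of $\mu(c)$ outrank $s$.
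- **(C2)** Every student of $\mu(c)$ in the same group as $s$ outranks $s$.
- **(C3)** If $s$ is disadvantaged, then all of $\mu(c)$ outranks $s$, and $m(\mu(c))\ge r_c$.

Condition (C2) is the absence of in-group blocking pairs. The Discovery Program violates it [4], so it is not part of our benchmark.

Let $\mathrm{OPT}$ be the maximum of $N$ over compliant matchings. A *mechanism* is a deterministic map from markets to compliant matchings. It has *guarantee* $\rho$ on a class of markets if its output satisfies $N\ge\rho\cdot\mathrm{OPT}$ throughout the class. It is *strategy-proof* if no student can gain by changing her list. It is *weakly group strategy-proof* if no nonempty set of students can all gain strictly by changing theirs.

For $r\ge1$, let $\mathcal M_r$ be the class of markets with $r_c\in\{0,r\}$ for all $c$.

### 2.2 Choice functions and stable matchings

A choice function $\mathcal C_c$ selects a subset from each set $X$ of students. It is *substitutable* if the rejected set $X\setminus\mathcal C_c(X)$ is monotone in $X$. It is *acceptant* if $|\mathcal C_c(X)|=\min\{q_c,|X|\}$. Together these imply *consistency*: deleting rejected students does not change the choice. All our choice functions have these properties.

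The *pool* of $c$ at $\mu$ is $X_c(\mu)=\{s:c\ge_s\mu(s)\}$. A matching is *stable* under $\mathcal C$ if $\mathcal C_c(X_c(\mu))=\mu(c)$ for every $c$. For our choice functions this is equivalent to having no blocking pair.

We use the following standard result. With substitutable, acceptant choice functions, student-proposing deferred acceptance returns the student-optimal stable matching and is weakly group strategy-proof [8, 9].

## 3 Mechanisms

### 3.1 Minority reserve, joint seat allocation, and the orders in between

Fix a school and drop the subscript $c$. For $\ell\in\{0,\dots,r\}$, the *level-$\ell$* choice function $\mathcal C^\ell$ fills $r-\ell$ reserved seats, then the $g$ general seats, then the last $\ell$ reserved seats. Each seat takes the remaining student it ranks highest.

MR is deferred acceptance with level $0$ at every school. JSA is deferred acceptance with level $r_c$ at every school $c$. A market is

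- *highly competitive* if $m(\mu^{\mathrm{MR}}(c))\le r_c$ for all $c$;
- *saturated* if $m(\mu^{\mathrm{JSA}}(c))\ge r_c$ for all $c$.

Write $m^\ell(X)=m(\mathcal C^\ell(X))$, and call $w(X)=m^r(X)-m^0(X)$ the *width* of $X$. Let $\mathrm{top}_jX$ be the set of the $\min\{j,|X|\}$ highest-priority students of $X$.

**Proposition 3.1.** *The function $\mathcal C^\ell$ is substitutable and acceptant, and within each group it selects a set of highest-priority applicants. Moreover,*
$$m^\ell(X)=\min\bigl\{m(X),\ \max\{r,\ m(\mathrm{top}_{q-\ell}X)+\ell\}\bigr\}.\tag{1}$$
*In particular:*

- **(L1)** $m^{\ell+1}(X)-m^\ell(X)\in\{0,1\}$, *so* $0\le w(X)\le r$.
- **(L2)** *If* $w(X)>0$, *then* $m^0(X)\ge r$.

Levels account for all compliant matchings.

**Proposition 3.2.** *A matching is compliant if and only if it is stable under $(\mathcal C_c^{t_c})_c$ for some levels $t_c\in\{0,\dots,r_c\}$.*

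### 3.2 The median mechanism

Let $h=\lceil r/2\rceil$ and define
$$m^{\mathrm{MED}}(X)=\max\bigl\{m^h(X),\ \min\{m^r(X),\ r+h\}\bigr\}.$$
This is the median of $m^h(X)$, $m^r(X)$ and $r+h$. By (L1), it equals $m^\ell(X)$ for some $\ell$ depending on $X$. We set $\mathcal C^{\mathrm{MED}}(X)=\mathcal C^\ell(X)$ for such an $\ell$. The *median mechanism* (MED) is deferred acceptance with these choice functions.

In words, a school follows JSA until it has about $3r/2$ disadvantaged students. It goes beyond that number only as far as the half-and-half order does.

**Proposition 3.3.** *The function $\mathcal C^{\mathrm{MED}}$ is substitutable and acceptant. MED returns compliant matchings and is weakly group strategy-proof. In addition:*

1. *Raising a student's priority never hurts her.*
2. *If a matching $\mu$ satisfies (C2) and $m(\mu(c))\le r_c$ for all $c$, then every disadvantaged student weakly prefers MED to $\mu$.*
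3. *If there are disadvantaged students, at least one weakly prefers MED to the baseline, which is deferred acceptance without reserves.*

Part 2 applies to MR in highly competitive markets. It also applies to the baseline under the *smart reserves* of [4, 5].

### 3.3 The three-run mechanism

The mechanism TRI first runs JSA and records the widths $w_c=w(X_c(\mu^{\mathrm{JSA}}))$. It then runs MR. Finally, it runs deferred acceptance with level $r_c-w_c$ at each school $c$. It returns whichever of the three matchings has the largest $N$.

## 4 Comparison of Mechanisms

### 4.1 How many admissions can be lost?

Changing a school's choice function can start long chains of rejections and vacancies. The next lemma bounds their total effect by a quantity computed school by school.

**Lemma 4.1.** *Let $\mu$ be stable under substitutable, acceptant choice functions $\mathcal C$, and let $\nu$ be any matching. The number of students matched by $\mu$ but not by $\nu$ is at most*
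$$\sum_c\bigl|\mathcal C_c(X_c(\nu))\setminus\nu(c)\bigr|.$$

In particular, all stable matchings under $\mathcal C$ match the same students. By Proposition 3.2, OPT is therefore attained by deferred acceptance under some choice of precedence orders.

**Theorem 4.2.** *On all markets, every mechanism has guarantee $1/2$, and JSA has guarantee $2/3$. For each $r\ge1$, these constants are exact for MR and JSA respectively, even on saturated markets in $\mathcal M_r$ with a common priority order.*

**Example 4.3.** School $c$ has $r$ general and $r$ reserved seats. Schools $b$ and $e$ have $r$ general seats each. There are four sets of $r$ students, with common priority order $T>A>D>Z$. Only $A$ is advantaged. The lists are
$$T:(c),\qquad A:(c,e),\qquad D:(c,b),\qquad Z:(e).$$
MR sends $T\cup A$ to $c$, $D$ to $b$ and $Z$ to $e$, so $N=3r$. JSA sends $T\cup D$ to $c$ and $A$ to $e$, so $N=2r$.

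If $b$, $e$ and $Z$ are deleted, MR gives $N=r$ and JSA gives $N=2r$. △

A large loss does not require schools without reserves. In Example A.1 every school reserves 20% of its seats, and JSA admits $5/7$ as many disadvantaged students as MR.

### 4.2 The limit for strategy-proof mechanisms

Let $\beta(0)=1$, and for $r\ge1$ let
$$\beta(r)=\frac{r+\lceil r/2\rceil}{r+2\lceil r/2\rceil}.$$
This is the quantity in Table 1.

**Theorem 4.4.** *In every market, $N(\mu^{\mathrm{MED}})\ge\min_c\beta(r_c)\cdot\mathrm{OPT}$.*

Our main lower bound shows that this is optimal for every reserve size.

**Theorem 4.5.** *Let $r\ge1$. Every strategy-proof mechanism has $N\le\beta(r)\cdot\mathrm{OPT}$ on some saturated market in $\mathcal M_r$ with at most four schools and $\mathrm{OPT}>0$.*

The proof uses a market in which MR and JSA both do well, while the matching halfway between them does badly. We reach this market along two sequences of markets, changing one student's list at each step. Along the first sequence, a mechanism with a better guarantee must stay on the side of JSA. Along the second, it must stay on the side of MR.

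For $r\ge2$, one school in this construction has its own priority order. For mechanisms based on deferred acceptance, a common order suffices.

**Proposition 4.6.** *Suppose a mechanism runs deferred acceptance with substitutable, acceptant choice functions. Suppose each school's function depends only on its seats, its priority order and the students' groups. Then the guarantee is at most $\beta(r)$ on saturated markets in $\mathcal M_r$ with a common priority order.*

### 4.3 The limit for polynomial-time mechanisms

**Theorem 4.7.** *TRI has guarantee $4/5$ on saturated markets, with arbitrary quotas and priorities.*

**Theorem 4.8.** *Fix $r\ge1$ and $0<\varepsilon\le1/5$. Suppose a polynomial-time mechanism has guarantee $4/5+\varepsilon$ on saturated markets in $\mathcal M_r$ with a common priority order. Then minimum vertex cover has a polynomial-time $(2-5\varepsilon)$-approximation.*

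Khot and Regev [10] proved that, under the Unique Games Conjecture, approximating vertex cover within any constant below $2$ is NP-hard. A 2026 preprint [15] announces the same hardness without the conjecture. Granting that result, $4/5$ is optimal unless $\mathrm P=\mathrm{NP}$. The proof of Theorem 4.8 uses neither result.

### 4.4 Highly competitive markets

High competitiveness does not make JSA optimal, but it does improve its guarantee.

**Theorem 4.9.** *JSA has guarantee $4/5$ on markets that are highly competitive and saturated. For each $r\ge1$ this is exact, even if all schools have $r$ general seats, $r$ reserved seats and the same priority order.*

## 5 Conclusion and Discussion

With fixed reservation quotas, JSA can miss a third of the disadvantaged admissions that the reserve permits. For large reserves, a deterministic strategy-proof mechanism can cut the worst-case loss to about a quarter, and no further. In saturated markets, a polynomial-time mechanism can cut it to a fifth, and going further is as hard as beating the factor $2$ for vertex cover.

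These are worst-case statements about the number of students admitted. MED does not beat JSA in every market, and $N$ does not measure how much students like their schools.

Three questions remain open. We do not know the best guarantee of randomized strategy-proof mechanisms. For $r\ge2$, we do not know whether Theorem 4.5 holds under a common priority order. Without saturation, the polynomial-time threshold is not determined.

## A Missing Examples

**Example A.1.** Start from Example 4.3 with $r=4$. Add 12 general seats to $c$, together with 12 advantaged students of top priority who list only $c$. Add one reserved seat to each of $b$ and $e$. For each of these two schools, add one disadvantaged student of bottom priority who lists only that school.

Every school now reserves 20% of its seats. At $(c,b,e)$, MR admits $(4,5,5)$ disadvantaged students and JSA admits $(8,1,1)$. The totals are 14 and 10. △

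**Example A.2.** Schools $c$, $b$ and $e$ each have $r$ general and $r$ reserved seats. There are eight sets of $r$ students, shown from left to right in decreasing common priority. The sets $A_1,A_2,A_3$ are advantaged and the others are disadvantaged.

| Set | $T_1$ | $A_1$ | $D_1$ | $T_2$ | $A_2$ | $D_2$ | $A_3$ | $D_3$ |
|---|---|---|---|---|---|---|---|---|
| List | $c$ | $c,e$ | $c,b$ | $e$ | $e$ | $e$ | $b$ | $b$ |

Deferred acceptance gives the following matchings.

| | $c$ | $b$ | $e$ | $N$ |
|---|---|---|---|---|
| MR | $T_1,A_1$ | $D_1,A_3$ | $T_2,A_2$ | $3r$ |
| JSA | $T_1,D_1$ | $A_3,D_3$ | $A_1,T_2$ | $4r$ |
| Level $0$ at $c$, level $r$ at $b$ and $e$ | $T_1,A_1$ | $D_1,D_3$ | $T_2,D_2$ | $5r$ |

The first row shows that the market is highly competitive, and the second that it is saturated. △

## B Missing Proofs

### B.1 From Section 3

**Proof of Proposition 3.1.** Suppose $X\subseteq Y$, and remove from each set its best element under one strict order. The inclusion is preserved. Applying this seat by seat proves substitutability. Acceptance is clear. Each seat takes the best remaining member of one of the two groups, so the highest-priority applicants within each group are chosen.

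The first $q-\ell$ seats take $\min\{m(X),\max\{r-\ell,\,m(\mathrm{top}_{q-\ell}X)\}\}$ disadvantaged students. The last $\ell$ seats take $\ell$ more, or all who remain. This gives (1).

When $\ell$ grows by one, $m(\mathrm{top}_{q-\ell}X)+\ell$ grows by $0$ or $1$, which gives (L1). If $w(X)>0$, then $m^0(X)<m(X)$, and (1) gives (L2). ∎

**Proof of Proposition 3.2.** If $\mu(c)=\mathcal C_c^{t_c}(X_c(\mu))$, then the placement made by $\mathcal C_c^{t_c}$ satisfies Definition 2.1.

Conversely, let $\mu$ be compliant. Fix $c$, and put $X=X_c(\mu)$ and $y=m(\mu(c))$. If nobody desires $c$, any level works. Otherwise, by (C1) and (C2), $\mu(c)$ consists of the best $y$ disadvantaged and the best $q-y$ advantaged students of $X$. By (L1), it suffices to show that $m^0(X)\le y\le m^r(X)$.

The first inequality is clear if $y=m(X)$. If not, some disadvantaged student desires $c$. By (C3), $y\ge r$ and no such student lies in $\mathrm{top}_qX$. Hence $y\ge\max\{r,m(\mathrm{top}_qX)\}\ge m^0(X)$.

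For the second inequality, (C1) gives $\mathrm{top}_gX\subseteq\mu(c)$. Hence $y\le m(\mathrm{top}_gX)+r$. Since also $y\le m(X)$, we get $y\le m^r(X)$. ∎

**Proof of Proposition 3.3.** Let $\tilde{\mathcal C}$ be the level-$0$ function of a school with quota $q$ and $\min\{q,r+h\}$ reserved seats. Write $\tilde m(X)=m(\tilde{\mathcal C}(X))$. We have
$$m(\mathrm{top}_qX)\le m^h(X)\le m^r(X)\le\min\{m(X),q\}.$$
Together with (1) applied to $\tilde{\mathcal C}$, this yields $m^{\mathrm{MED}}=\max\{m^h,\min\{m^r,\tilde m\}\}$.

Let $R^h,R^r,\tilde R$ be the sets rejected from $X$ by $\mathcal C^h,\mathcal C^r,\tilde{\mathcal C}$. Then $\mathcal C^{\mathrm{MED}}$ rejects exactly

- the disadvantaged students in $R^h\cap(R^r\cup\tilde R)$, and
- the advantaged students in $R^h\cup(R^r\cap\tilde R)$.

Both sets are monotone in $X$, so $\mathcal C^{\mathrm{MED}}$ is substitutable. It is acceptant by definition, and weak group strategy-proofness follows. On each final pool it agrees with some level, so its outcome is compliant by Proposition 3.2.

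*Part 1.* If a seat-by-seat function rejects $s$ after her priority is raised, then it makes the same picks before the raise, and rejects her there too. By the description above, the same implication holds for $\mathcal C^{\mathrm{MED}}$.

Suppose $s$ obtains $c$ under the old priorities, and let her report the list $(c)$. By strategy-proofness she still obtains $c$. Suppose that, with this report and the new priorities, the outcome $\nu$ leaves her unmatched. She is then rejected from $X_c(\nu)$ under both priority orders, and she lies in no other pool. By consistency, $\nu$ is also stable under the old priorities. This contradicts Lemma 4.1, by which all stable matchings match the same students. So she can obtain $c$ under the new priorities, and her truthful report does at least as well.

*Part 2.* This is the argument of [4] for JSA. Consider the first round in which a disadvantaged student $s$ is rejected by $c=\mu(s)$. By (1), at least $r_c$ disadvantaged applicants outrank her in that round. None of them has been rejected earlier by her own school under $\mu$, so each weakly prefers $c$ to her assignment in $\mu$. By (C2), they all belong to $\mu(c)$. Then $m(\mu(c))>r_c$, a contradiction.

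*Part 3.* Again we follow [4]. Suppose all disadvantaged students strictly prefer the baseline matching, and let each list only her baseline school. A school desired at the baseline matching is now desired only by advantaged students. It is full, and all its students outrank them. By (1), every level rejects exactly these students. So the baseline matching is stable under $\mathcal C^{\mathrm{MED}}$ for the new lists. By student-optimality, all disadvantaged students obtain their baseline schools, contradicting weak group strategy-proofness. ∎

### B.2 From Section 4.1

**Proof of Lemma 4.1.** Let $P=\{s:\mu(s)>_s\nu(s)\}$. Fix $c$, and put
$$W=\mathcal C_c(X_c(\nu)),\qquad Q=(\mu(c)\cap P)\cup(\nu(c)\setminus P).$$
Every student in $Q$ weakly prefers $c$ to both of her assignments. Hence $Q\subseteq X_c(\mu)\cap X_c(\nu)$.

Substitutability applied to $Q\subseteq X_c(\mu)$ gives $\mu(c)\cap P\subseteq\mathcal C_c(Q)$. Applied to $Q\subseteq X_c(\nu)$, it gives $(W\cap\nu(c))\setminus P\subseteq\mathcal C_c(Q)$. These two subsets are disjoint, and $|\mathcal C_c(Q)|\le|W|$ by acceptance. Therefore
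$$|\mu(c)\cap P|\le|W|-|(W\cap\nu(c))\setminus P|\le|W\setminus\nu(c)|+|\nu(c)\cap P|.$$

Now sum over $c$. All of $P$ is matched by $\mu$, so $\sum_c\bigl(|\mu(c)\cap P|-|\nu(c)\cap P|\bigr)$ counts the students of $P$ unmatched by $\nu$. These are exactly the students matched by $\mu$ and not by $\nu$. ∎

From now on, $t_c$ denotes the levels that Proposition 3.2 gives for an optimal compliant matching. By Proposition 3.1,
$$|\mathcal C^t(X)\setminus\mathcal C^\ell(X)|=|m^t(X)-m^\ell(X)|.$$
So, for every compliant $\nu$, Lemma 4.1 and Proposition 3.2 imply
$$\mathrm{OPT}-N(\nu)\le\sum_c\bigl|m_c^{t_c}(X_c(\nu))-m(\nu(c))\bigr|.\tag{2}$$

**Proof of Theorem 4.2.** The term of $c$ in (2) is at most the width $w$ of its pool. If $w>0$, then (L1) and (L2) give $w\le r_c\le m(\nu(c))$. Hence $\mathrm{OPT}\le2N(\nu)$.

For JSA and $w>0$, we have $m(\nu(c))=m^0(X_c(\nu))+w\ge r_c+w\ge2w$. Hence $\mathrm{OPT}\le\frac32N(\nu)$. Example 4.3 shows that both constants are exact. ∎

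### B.3 From Section 4.2

**Proof of Theorem 4.4.** Fix a school and its pool, and let $y=m^{\mathrm{MED}}$. If the width is zero, the term in (2) vanishes. Otherwise $r\ge1$ and $m^0\ge r$. We claim that every level $t$ satisfies
$$|m^t-y|\le\frac{h}{r+h}\,y.$$

If $m^r\le r+h$, then $y=m^r$, and $|m^t-y|\le y-r\le\frac h{r+h}\,y$.

If $m^r>r+h$, then $y=\max\{m^h,r+h\}$. In this case
$$m^r-y\le m^r-m^h\le r-h\le h,\qquad y-m^0=\max\{m^h-m^0,\ r+h-m^0\}\le h.$$
So $|m^t-y|\le h$, and the claim follows from $y\ge r+h$.

Since $1+\frac h{r+h}=1/\beta(r)$, summing in (2) proves the theorem. ∎

**Proof of Theorem 4.5.** Let $h=\lceil r/2\rceil$ and $k=r-h$. School $c$ has $r$ general and $r$ reserved seats. Schools $b$, $e$ and $f$ have $h$, $h$ and $k$ general seats respectively, and no reserved seats. The students are as follows.

| Set | Size | Group | List |
|---|---|---|---|
| $B$ | $k$ | advantaged | $(f,c)$ |
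| $T$ | $r$ | disadvantaged | $(c)$ |
| $U=\{u_1,\dots,u_k\}$ | $k$ | advantaged | $(c)$ or $(c,f)$ |
| $A=\{a_1,\dots,a_h\}$ | $h$ | advantaged | $(c,e)$, but $a_1$ may list $(c)$ |
| $D=\{d_1,\dots,d_h\}$ | $h$ | disadvantaged | $(c)$ or $(c,b)$ |
| $E$ | $k$ | disadvantaged | $(c)$ |
| $Z$ | $h$ | disadvantaged | $(e)$ |

Schools $c$, $b$ and $e$ rank the sets from top to bottom, with smaller indices first within a set. School $f$ uses the same order, except that it moves $U$ to the top.

Fewer than $2r$ students outrank any member of $T$ at $c$. By (C3), every compliant matching places $T$ at $c$. So all these markets are saturated.

Suppose that a strategy-proof mechanism has $N>\beta(r)\cdot\mathrm{OPT}$ on all of them. Then
$$\text{its output has }N>r+h\text{ whenever }\mathrm{OPT}\ge r+2h.\tag{3}$$
Let $I^*$ be the market in which all of $U$ lists $(c)$, all of $A$ lists $(c,e)$, and all of $D$ lists $(c,b)$. We derive opposite conclusions about $a_1$ in $I^*$.

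*Step 1: $a_1$ is not assigned to $c$ in $I^*$.* For $0\le i\le h$, define the market $I_i$ as follows. All of $U$, and also $a_1$, list $(c)$. Students $d_1,\dots,d_i$ list $(c,b)$, and the rest of $D$ lists $(c)$.

In a compliant matching of $I_i$, the set $B$ is at $f$. By (C1) and (C2), there is an $x\in\{0,\dots,r\}$ such that $c$ holds $T$, the best $x$ students of $D\cup E$, and the best $r-x$ students of $U\cup A$. Every value of $x$ occurs, by using level $x$ at $c$.

By (C1), school $b$ holds $\max\{i-x,0\}$ students of $D$. School $e$ holds $\min\{x,h-1\}$ students of $A$, and students of $Z$ fill its other seats. Thus
$$N=r+\max\{x,i\}+h-\min\{x,h-1\}.$$
For $x=r$ this equals $2r+1\ge r+2h$. For $i\le x\le h-1$ it equals $r+h$. By (3), the mechanism does not choose any $x\in\{i,\dots,h-1\}$ in $I_i$.

We show by induction that it chooses $x\ge h$ in every $I_i$. For $i=0$ this is immediate. Suppose it holds in $I_{i-1}$, so that $d_i$ obtains $c$ there. In $I_i$, she can therefore obtain her first choice by reporting $(c)$. By strategy-proofness she obtains $c$ in $I_i$. Hence $x\ge i$, and so $x\ge h$.

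It follows that $a_1$ is unmatched in $I_h$. The market $I^*$ differs from $I_h$ only in his list. If he obtained $c$ in $I^*$, he could manipulate in $I_h$. This completes Step 1.

*Step 2: $a_1$ is assigned to $c$ in $I^*$.* For $0\le j\le k$, obtain $K_j$ from $I^*$ by changing the lists of $u_{j+1},\dots,u_k$ to $(c,f)$. Thus $K_k=I^*$. In each $K_j$, MR sends $T\cup U\cup A$ to $c$, $B$ to $f$, $D$ to $b$ and $Z$ to $e$. Hence $\mathrm{OPT}\ge r+2h$.

*Claim.* If a compliant matching of $K_j$ places $u_1,\dots,u_j$ at $c$ and does not place $a_1$ at $c$, then $N\le r+h$.

To prove the claim, note first that by (C2) no student of $A$ is at $c$. By (C1), $A$ then fills $e$, so all of $Z$ is unmatched.

Next, every student of $B$ is matched by (C1), because fewer than $r$ students outrank him at $c$. Every $u_i$ with $i>j$ is matched by (C1), because fewer than $k$ students outrank him at $f$. So all $2k$ students of $B\cup U$ are matched, and at least $k$ of them are at $c$.

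If a student of $E$ were at $c$, then (C2) would put all of $T\cup D$ there. School $c$ would hold at least $k+r+h+1>2r$ students, which is impossible. So every matched disadvantaged student lies in $T\cup D$. This proves the claim.

By the claim and (3), the mechanism assigns $a_1$ to $c$ in $K_0$. Suppose it does so in $K_{j-1}$. By (C2), $u_j$ also obtains $c$ there. The markets $K_{j-1}$ and $K_j$ differ only in the list of $u_j$, so by strategy-proofness he obtains $c$ in $K_j$. By (C2), so do $u_1,\dots,u_{j-1}$. The claim and (3) now place $a_1$ at $c$ in $K_j$.

By induction, $a_1$ is at $c$ in $K_k=I^*$. This contradicts Step 1. ∎

**Proof of Proposition 4.6.** Use school $c$, the students and the priority order of Example 4.3. First let $T\cup A\cup D$ list only $c$, and let $Z$ list nothing. By compliance, $c$ selects $T$, the best $x$ students of $D$ and the best $r-x$ students of $A$, for some $x$. The ratio $N/\mathrm{OPT}$ is $(r+x)/(2r)$. If $x\le h-1$, this is at most $(r+h)/(2r+1)\le\beta(r)$.

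If $x\ge h$, give $b$ and $e$ exactly $x$ general seats each. Let the $x$ selected students of $D$ list $(c,b)$, let the $x$ rejected students of $A$ list $(c,e)$, and let $Z$ list $(e)$. School $c$ has the same applicants and makes the same choice, so $N=r+x$. MR gives $N=r+2x$. Finally, $(r+x)/(r+2x)\le\beta(r)$ because $x\ge h$. ∎

### B.4 From Section 4.3

**Proof of Theorem 4.7.** Let $V$ be the value of $N$ returned by TRI, and let $L=\mathrm{OPT}-V$. Apply (2) and (L1) to each of the three runs:
$$L\le\sum_c\min\{w_c,\ r_c-t_c\},\qquad L\le\sum_ct_c,\qquad L\le\sum_c|r_c-t_c-w_c|.$$
Add twice the first inequality to the other two. Since $2\min\{a,b\}+|a-b|=a+b$, we obtain
$$4L\le\sum_c(r_c+w_c).$$
For each school, $m(\mu^{\mathrm{JSA}}(c))\ge r_c+w_c$. This follows from (L2) if $w_c>0$, and from saturation if $w_c=0$. Thus $4L\le N(\mu^{\mathrm{JSA}})\le V$, and $\mathrm{OPT}\le\frac54V$. ∎

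**Proof of Theorem 4.8.** Let $H$ be a simple graph on $\{1,\dots,n\}$, with independence number $\alpha$ and vertex cover number $\tau=n-\alpha$.

*The market.* For each vertex $v$, create a copy of Example 4.3, with schools $c_v,b_v,e_v$ and student sets $T_v,A_v,D_v,Z_v$. Add a set $Y_v$ of $r$ advantaged students. They list $b_v$ first, followed by the schools $e_u$ for the neighbors $u$ of $v$, in increasing order of $u$. The common priority order is
$$\textstyle\bigcup_vT_v>\bigcup_vA_v>\bigcup_vD_v>Y_1>\dots>Y_n>\bigcup_vZ_v.$$

*Compliant matchings.* Fix a compliant matching. By (C3), $T_v$ is at $c_v$, so the market is saturated. Let $x_v$ be the number of students of $A_v$ at $c_v$. Condition (C1) gives the following.

- School $c_v$ holds $r-x_v$ students of $D_v$, and the other $x_v$ are at $b_v$.
- Exactly $x_v$ students of $Y_v$ are not at $b_v$.
- School $e_v$ is full. It holds $r-x_v$ students of $A_v$, which leaves $x_v$ other seats.

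Let $y_{uv}$ be the number of students of $Y_u$ at $e_v$. It is zero unless $uv$ is an edge. For an edge $uv$, we claim that
$$y_{uv}=\min\Bigl\{x_u-\sum_{v'<v}y_{uv'},\ \ x_v-\sum_{u'<u}y_{u'v}\Bigr\}.\tag{4}$$
Clearly $y_{uv}$ is at most both terms. If it is below the first, some student of $Y_u$ desires $e_v$. If it is below the second, $e_v$ holds a student ranked below all of $Y_u$. Since $e_v$ has no reserved seats, (C1) forbids both at once. This proves (4).

Induction on $u+v$ in (4) gives $y_{uv}=y_{vu}$. The number of matched students of $Z_v$ is $z_v=x_v-\sum_uy_{uv}$. By this symmetry, $z_v$ is also the number of unmatched students of $Y_v$.

The set $J=\{v:z_v>0\}$ is therefore independent. Indeed, if $u,v\in J$ were adjacent, an unmatched student of $Y_u$ would desire $e_v$, which holds a student of $Z_v$. This would violate (C1). We conclude that
$$N=2rn+\sum_vz_v\le r(2n+|J|).$$

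Conversely, take a maximum independent set. Run deferred acceptance with level $0$ at $c_v$ for its vertices, and level $r$ at the other schools $c_v$. Then $x_v=r$ on the set and $x_v=0$ off it. Every edge has an endpoint with $x_v=0$, so all $y_{uv}$ vanish. Hence $\mathrm{OPT}=r(2n+\alpha)$.

*The approximation.* The Nemhauser–Trotter theorem [13] finds, in polynomial time and for any graph $G$, a vertex set $F$ and an induced subgraph $H$ disjoint from $F$ such that:

- $F$ together with any vertex cover of $H$ covers $G$;
- $\tau(G)=|F|+\tau(H)$;
- $H$ has at most $2\tau(H)$ vertices.

It therefore suffices to treat graphs with $n\le2\tau$. A mechanism with guarantee $\rho$ yields an independent set $J$ with $2n+|J|\ge\rho(3n-\tau)$. Its complement is a vertex cover of size
$$n-|J|\le3(1-\rho)n+\rho\tau\le(6-5\rho)\tau.$$
For $\rho=4/5+\varepsilon$, the factor is $2-5\varepsilon$. ∎

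### B.5 From Section 4.4

**Proof of Theorem 4.9.** Let $V=N(\mu^{\mathrm{JSA}})$, $L=\mathrm{OPT}-V$ and $R=\sum_cr_c$. As in the proof of Theorem 4.7, inequality (2) for JSA and saturation give
$$L\le\sum_cw_c\le V-R,\qquad L\le R-\sum_ct_c.$$
High competitiveness gives $N(\mu^{\mathrm{MR}})\le R$. So inequality (2) for MR yields $\mathrm{OPT}\le R+\sum_ct_c$. Combining these bounds,
$$V+L\le2R-L\le2(V-L)-L.$$
Thus $4L\le V$, and $\mathrm{OPT}\le\frac54V$. Example A.2 shows that the constant is exact. ∎
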